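# A sharp complexity threshold for designing networks resilient to clique blockers when every edge can be built

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the clique-blocker-resilient network design problem, edges are added to an $n$-vertex graph at minimum cost so that a heavy clique survives every vertex attack within a given budget. We study the case in which every missing edge may be built, with vertex weights and edge costs scaled to at most one. The designer accepts an additive error $n^{\lambda}$ in cost and $n^{\mu}$ in clique weight, where $0\le\lambda<2$ and $0\le\mu<1$. We prove that the resulting gap problem is $\Sigma_3^p$-complete if $\lambda+3\mu<4$ and NP-complete if $\lambda+3\mu>4$. Two levels of the polynomial hierarchy therefore disappear across a single line. The upper bound comes from a structure theorem: after a few edges are added to a resilient network, a linear program over a few cliques certifies its resilience, up to a small loss of weight. This yields a polynomial-size single-level mixed-integer model whose error exponents are optimal unless the hierarchy collapses. Both hardness results hold with unit weights and costs.

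**Keywords:** Networks; Integer programming; Network design; Vertex clique blockers; Polynomial hierarchy

## 1. Introduction

Optimization models of network resilience often have three levels. A designer builds, an adversary attacks, and a user makes the best of what remains. Such models are commonly solved through formulations of exponential size, and completeness results in the polynomial hierarchy explain why. This paper asks how much accuracy must be given up before the three levels can be replaced by one. We determine the answer, at the level of exponents, for networks that must retain a heavy clique and in which any missing edge may be built.

### 1.1. Clique blockers and resilient network design

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, and let $\bar E$ be its set of non-adjacent pairs. Vertex $i$ has a weight $w_i>0$ and a blocking cost $b_i>0$. Write $W(S)=\sum_{i\in S}w_i$ and $B(S)=\sum_{i\in S}b_i$. A graph on $V$ is *$(\eta,\beta)$-resilient* if every $D\subseteq V$ with $B(D)<\beta$ is disjoint from some clique of weight greater than $\eta$. The empty set counts as a clique.

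Given candidate edges $\check E\subseteq\bar E$ with costs $c_{ij}>0$, Zhong, Mahdavi Pajouh, & Prokopyev (2023) introduced the *clique-blocker-resilient network design* problem:

$$[\text{CBRND}]:\quad \mathrm{OPT}(\eta)=\min_{\hat E\subseteq\check E}\Big\{\sum_{(i,j)\in\hat E}c_{ij}\ :\ \hat G=(V,E\cup\hat E)\text{ is }(\eta,\beta)\text{-resilient}\Big\}.$$

They proved NP-hardness and gave an integer program with exponentially many variables and constraints. They expected $\Pi_2^p$-hardness and left the precise complexity open.

The adversary's problem was studied by Mahdavi Pajouh, Boginski, & Pasiliao (2014) and by Furini, Ljubić, Martin, & San Segundo (2019). It is $\Sigma_2^p$-complete (Rutenburg, 1994; Grüne & Wulf, 2025). Many other interdiction and fortification problems are complete for the second or third level of the hierarchy (Nabli, Carvalho, & Hosteins, 2020; Grüne & Wulf, 2023; Boggio Tomasaz, Carvalho, Cordone, & Hosteins, 2024; Grüne, Johannes, Orlin, & Wulf, 2026). Such results rule out compact exact formulations unless the hierarchy collapses. They leave open whether a compact formulation can be nearly exact.

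### 1.2. Designing networks within prescribed tolerances

Throughout the paper we assume that $\check E=\bar E$, and we scale the data so that $w_i\le1$ and $c_{ij}\le 1$. The blocking costs and $\beta$ are arbitrary positive integers. A *unit instance* has all $w_i$, $b_i$ and $c_{ij}$ equal to one.

**Definition 1.** Fix rationals $0\le\lambda<2$ and $0\le\mu<1$. In the problem $\mathrm{GAP}(\lambda,\mu)$ we are given an instance and a number $\alpha\ge 0$, and must distinguish

$$\text{yes: }\ \mathrm{OPT}(\eta)\le\alpha\qquad\text{from}\qquad\text{no: }\ \mathrm{OPT}(\eta-n^{\mu})>\alpha+n^{\lambda}.$$

As usual, a gap problem belongs to a complexity class if some language in that class contains all of its yes-instances and none of its no-instances.

Two earlier results are close in spirit. Mossel & Umans (2002) showed that the VC dimension of a succinctly described set system is $\Sigma_3^p$-hard to approximate within a factor $2-\varepsilon$, but can be approximated in AM within a factor $2$. Alon, Shapira, & Sudakov (2009) showed that many edge-deletion problems are polynomially solvable with error $\varepsilon n^2$ and NP-hard with error $n^{2-\delta}$. We are not aware of an earlier sharp threshold between NP and $\Sigma_3^p$ for a network design problem.

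### 1.3. Contribution and structure of the paper

**Theorem 1.** *Assume $\check E=\bar E$ and the scaling above, and let $0\le\lambda<2$ and $0\le\mu<1$.*

*(i) If $\lambda+3\mu<4$, then $\mathrm{GAP}(\lambda,\mu)$ is $\Sigma_3^p$-complete.*

*(ii) If $\lambda+3\mu>4$, then $\mathrm{GAP}(\lambda,\mu)$ is NP-complete.*

*Both hardness statements hold for unit instances, under deterministic many-one reductions.*

For tolerances $\varepsilon n^2$ in cost and $\varepsilon n$ in weight, the threshold lies at $\varepsilon=n^{-1/4}$. Part (i) also implies that the exact decision problem is $\Sigma_3^p$-complete, which answers the question of Zhong et al. (2023). It further implies that estimating $\mathrm{OPT}(\eta)$ within $n^{2-\delta}$ is $\Sigma_3^p$-hard for every $\delta>0$.

Section 2 proves the structure theorem behind part (ii). Section 3 derives a compact mixed-integer model, proves part (ii), and gives a polynomial-time algorithm for unit instances and fixed $\varepsilon$. Section 4 proves part (i), and Section 5 concludes.

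## 2. Structural properties

We show that a resilient network is close to one that withstands even an adversary who may delete fractions of vertices. Section 2.2 treats one fractional attack, and Section 2.3 treats all of them together.

### 2.1. Additional notation and assumptions

**Definition 2.** A *fractional attack* is a point of the polytope

$$X=\Big\{x\in[0,1]^V:\ \sum_{i\in V}b_i(1-x_i)\le\beta-1\Big\}.$$

The *surviving weight* of $C\subseteq V$ under $x$ is $W_x(C)=\sum_{i\in C}w_ix_i$.

If $B(D)<\beta$, then the indicator vector of $V\setminus D$ lies in $X$. We write $\bar e(C)$ for the number of non-adjacent pairs in $C$. In Sections 2 and 3, the cost tolerance $T$ and the weight tolerance $g$ satisfy

$$0<T\le n^2,\qquad 0<g\le n,\qquad Tg^3\ge10^4\,n^4\ln(n+1).\tag{1}$$

In particular, $g\ge19n^{2/3}$.

### 2.2. A near-clique for each fractional attack

The next proof uses the container procedure of Kleitman & Winston (1982). Its closest precedent is the work of Blais & Seth (2023), who used that procedure to pass from a clique in a uniformly random sample to a near-clique in the whole graph. Here the sampling probabilities are arbitrary, and the number of missing edges must be bounded in terms of the square of the surplus weight.

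**Lemma 1.** *Assume (1) and $\eta\ge g$. Let $G$ be $(\eta,\beta)$-resilient, let $x\in X$, and define the margin of $C\subseteq V$ by $\Delta(C)=W_x(C)-(\eta-g)$. Then some $C$ satisfies*

$$\Delta(C)\ge g/2\qquad\text{and}\qquad\bar e(C)\le\frac{T\,\Delta(C)^2}{2n^2}.$$

**Proof.** Suppose not. Then every $C$ with $\Delta(C)\ge g/2$ contains a vertex with more than $T\Delta(C)^2/n^3$ non-neighbors in $C$. All margins are at most $n$.

*Containers.* Given a clique $K$, start with $C=V$ and repeat the following round. Select the vertex $v\in C$ with the most non-neighbors in $C$, breaking ties by index. If $v\notin K$, delete $v$. If $v\in K$, call $v$ a *pivot* and delete its non-neighbors from $C$ one at a time, in order of index. Stop as soon as $\Delta(C)<g/2$, even in the middle of a round. Every round deletes a vertex, so the procedure ends, with a set $C_K\supseteq K$.

For each $j\ge0$ with $\Delta_j:=2^{j-1}g\le n$, let $L_j(K)$ be the set of vertices deleted when the margin just before deletion lies in $[\Delta_j,2\Delta_j)$. These sets partition $V\setminus C_K$, and

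$$W_x(L_j(K))\le\Delta_j+1\le2\Delta_j .$$

Consider the pivots selected while the margin is at least $\Delta_j$. Each of them, except possibly the last, deletes more than $T\Delta_j^2/n^3$ vertices. Their number is therefore at most

$$1+\frac{n^4}{T\Delta_j^2}\le t_j:=\frac{2n^4}{T\Delta_j^2},$$

and $t_j\ge 2$. A selected vertex belongs to $K$ exactly when it is a pivot. Hence the set of these pivots determines the run until the margin falls below $\Delta_j$. As $K$ ranges over all cliques, $L_j(K)$ thus takes at most $(n+1)^{t_j}$ values.

*Rounding.* Put each vertex $i$ into a set $S$ independently with probability $x_i$, and let $D=V\setminus S$. Define $\delta_j=(12\Delta_jt_j\ln(n+1))^{1/2}$. By (1), $\delta_j\le0.07\cdot2^{-j/2}g$, so $\sum_j\delta_j<g/4$. For a fixed set $L$ with $W_x(L)\le2\Delta_j$, the Chernoff bound gives

$$\Pr\big[W(S\cap L)<W_x(L)-\delta_j\big]\le e^{-\delta_j^2/(4\Delta_j)}=(n+1)^{-3t_j}.$$

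Order the vertices by non-increasing blocking cost, and consider three events:

- (a) $W(S\cap L_j(K))\ge W_x(L_j(K))-\delta_j$ for all $j$ and all cliques $K$;
- (b) $W(S)\le W_x(V)+\sqrt n$;
- (c) $|D\cap I|\le\sum_{i\in I}(1-x_i)+\sqrt n$ for every initial segment $I$ of the order.

By a union bound, (a) fails with probability at most $n(n+1)^{-4}\le1/16$. By the inequalities of Chebyshev and Kolmogorov, (b) and (c) each fail with probability at most $1/4$. Fix an outcome in which all three hold.

Obtain $D'$ from $D$ by removing its first $\lceil\sqrt n\rceil$ vertices, or all of them if there are fewer. By (c), $|D'\cap I|\le\sum_{i\in I}(1-x_i)$ for every initial segment $I$. Summation by parts gives $B(D')\le\sum_ib_i(1-x_i)<\beta$. So some clique $K$ of weight greater than $\eta$ avoids $D'$, and $W(K\cap S)>\eta-2\sqrt n$. On the other hand, (a) and (b) give

$$W(K\cap S)\le W(S)-\sum_jW(S\cap L_j(K))\le W_x(C_K)+\sqrt n+\frac g4<\eta-\frac g4+\sqrt n .$$

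Thus $g<12\sqrt n$, contradicting (1). □

### 2.3. A short certificate of resilience

Different attacks may call for different near-cliques, and the designer has to pay for all of them. The quadratic bound in Lemma 1 lets us control the total by a projection argument, as in the relaxation method of Agmon (1954).

**Theorem 2.** *Assume (1), and let $G$ be $(\eta,\beta)$-resilient with weights at most one. There are sets $C_1,\dots,C_N\subseteq V$ with*

$$N\le 8n^2/g^2\qquad\text{and}\qquad\sum_{l=1}^N\bar e(C_l)\le T,$$

*and a probability vector $\theta$, such that $\sum_l\theta_lW_x(C_l)>\eta-g$ for every $x\in X$.*

**Proof.** If $\eta<g$, take $N=1$ and $C_1=\emptyset$. Otherwise let $X_0=X$. While $X_{l-1}\ne\emptyset$, let $x^l$ be its point of minimum Euclidean norm. Lemma 1 applied to $x^l$ gives a set $C_l$, whose margin we denote by $d_l\in[g/2,n]$. Define

$$X_l=\{x\in X_{l-1}:\ W_x(C_l)\le\eta-g\}.$$

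Suppose $X_l\neq\emptyset$. Since $x^l$ is the projection of the origin onto a convex set containing $x^{l+1}$,

$$\|x^{l+1}\|^2\ge\|x^l\|^2+\|x^{l+1}-x^l\|^2\ge\|x^l\|^2+d_l^2/n .$$

The second inequality follows from $W_{x^l}(C_l)-W_{x^{l+1}}(C_l)\ge d_l$ by Cauchy–Schwarz.

Squared norms in $X$ are at most $n$, so the process reaches $X_N=\emptyset$ with $\sum_{l<N}d_l^2\le n^2$. Hence $\sum_{l\le N}d_l^2\le2n^2$, which gives both stated bounds. Finally, $X_N=\emptyset$ means that $\min_{x\in X}\max_lW_x(C_l)>\eta-g$, and the minimax theorem supplies $\theta$. □

## 3. Integer programming (IP) techniques

### 3.1. A compact single-level model

Let $N=\lfloor8n^2/g^2\rfloor$. The binary variable $y_{il}$ indicates that vertex $i$ belongs to $C_l$, and $z_{ij}$ indicates a new edge. The other variables express Theorem 2 through linear programming duality.

$$\begin{aligned}
\min\quad&\sum_{(i,j)\in\bar E}c_{ij}z_{ij}&&&&(2a)\\
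\text{s.t.}\quad&z_{ij}\ge y_{il}+y_{jl}-1,&&\forall(i,j)\in\bar E,\ l\le N,&&(2b)\\
&p_{il}\le y_{il},\quad p_{il}\le\theta_l,&&\forall i\in V,\ l\le N,&&(2c)\\
&b_i\pi-s_i\le w_i\textstyle\sum_lp_{il},&&\forall i\in V,&&(2d)\\
&(B(V)-\beta+1)\pi-\textstyle\sum_is_i\ge\eta-g,&&&&(2e)\\
&\textstyle\sum_l\theta_l=1,\quad y\in\{0,1\}^{n\times N},\quad z,p,\theta,\pi,s\ge0.&&&&(2f)
\end{aligned}$$

**Proposition 1.** *Assume (1). For any feasible solution of (2), completing the sets $C_l=\{i:y_{il}=1\}$ to cliques costs at most the objective value. In the resulting network, every $D$ with $B(D)<\beta$ avoids a clique of weight at least $\eta-g$. If the CBRND instance is feasible, the optimal value of (2) is at most $\mathrm{OPT}(\eta)+T$.*

**Proof.** The cost bound follows from (2b). For $x\in X$, constraints (2c)–(2e) give

$$\sum_l\theta_lW_x(C_l)\ge\sum_ix_i(b_i\pi-s_i)\ge(B(V)-\beta+1)\pi-\sum_is_i\ge\eta-g .$$

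Taking $x$ to be the indicator of $V\setminus D$ shows that some $C_l\setminus D$ has weight at least $\eta-g$.

For the last claim, apply Theorem 2 to an optimal network, padding the list with empty sets if necessary. A pair of $\bar E$ inside some $C_l$ is either an edge of the optimal design or one of at most $T$ further pairs. Let $z$ indicate the pairs of $\bar E$ inside the sets $C_l$, and put $p_{il}=\theta_ly_{il}$. Strong duality for $\min_{x\in X}\sum_l\theta_lW_x(C_l)$ provides $\pi$ and $s$. □

For example, $T=\varepsilon n^2$ and $g=\varepsilon n$ satisfy (1) whenever $10(\ln(n+1)/n)^{1/4}\le\varepsilon\le1$. The model then has at most $8n/\varepsilon^2$ binary variables.

### 3.2. Consequences above the critical line

**Proposition 2.** *$\mathrm{GAP}(\lambda,\mu)$ is in NP if $\lambda+3\mu>4$. It is NP-hard on unit instances for all $\lambda<2$ and $\mu<1$.*

**Proof.** If $\lambda+3\mu>4$, then $T=\lfloor n^\lambda\rfloor$ and $g=\lfloor n^\mu\rfloor$ satisfy (1) for large $n$. Instances of bounded order are solved by enumeration. Otherwise, guess at most $8n^2/g^2$ sets $C_l$. Check that completing them costs at most $\alpha+T$, and that the polytope $\{x\in X:W_x(C_l)\le\eta-g\ \forall l\}$ is empty. Theorem 2, applied to an optimal network, shows that every yes-instance has such a certificate. Any certificate proves $\mathrm{OPT}(\eta-g)\le\alpha+T$, so a no-instance has none.

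For hardness, consider whether a graph on $h$ vertices has a clique of size $k\ge2$. Replace each vertex by a clique of $s$ vertices, and each edge by a complete bipartite graph. Here $n=hs$, and $s$ is a polynomial in $h$ large enough that $n^\mu+1\le s/2$ and $n^\lambda<s^2/(4h^2)$. Set $\beta=1$, $\eta=ks-1$ and $\alpha=0$.

A $k$-clique gives $\mathrm{OPT}(\eta)=0$. Conversely, a set of more than $\eta-n^\mu\ge ks-s/2$ vertices has at least $s/(2h)$ vertices in each of some $k$ classes. If there is no $k$-clique, two of these classes are non-adjacent, and completing the set costs more than $n^\lambda$. □

This proves Theorem 1(ii). With constant relative tolerances, the remaining level also disappears.

**Proposition 3.** *For fixed $0<\varepsilon\le1$, a polynomial-time algorithm finds, for every feasible unit instance, an $(\eta-\varepsilon n,\beta)$-resilient design of cost at most $\mathrm{OPT}(\eta)+2\varepsilon n^2$.*

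**Proof.** We may assume that $n$ is large. By Theorem 2, some family of $N=\lfloor 8/\varepsilon^2\rfloor$ sets has completion cost at most $\mathrm{OPT}(\eta)+\varepsilon n^2$ and passes the emptiness check of Proposition 2 with $g=\varepsilon n$. Call $\{l:i\in C_l\}$ the *type* of vertex $i$. In a unit instance, the check depends only on the number of vertices of each type.

Apply the weak regularity lemma of Frieze & Kannan (1999), in the deterministic form of Dellamonica et al. (2012), to the complement of $G$. In polynomial time it produces a partition of $V$ into a bounded number of parts with the following property. For any two vertex sets, the number of non-edges between them can be estimated within $\varepsilon4^{-N}n^2$ from the sizes of their intersections with the parts.

The numbers of vertices of each type in each part therefore determine the completion cost within $\varepsilon n^2/2$. Enumerate the polynomially many tables of these numbers. Among the tables that pass the check, realize one of least estimated cost. □

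## 4. Computational complexity below the critical line

The condition $\mathrm{OPT}(\eta)\le\alpha$ says that there is a design such that every attack leaves some heavy clique. Hence $\mathrm{GAP}(\lambda,\mu)\in\Sigma_3^p$. For hardness we start from the $\Sigma_3^p$-complete problem of deciding

$$\exists\mathbf a\ \forall\mathbf f\ \exists\mathbf h:\ \varphi(\mathbf a,\mathbf f,\mathbf h),\qquad\mathbf a,\mathbf f,\mathbf h\in\{0,1\}^\nu,\tag{3}$$

where $\varphi$ is a Boolean formula.

**Proposition 4.** *There is an absolute integer constant $\kappa\ge10$ with the following property. Fix integers $t\ge2\kappa$ and $r\ge3t$. From $\varphi$ one can compute in polynomial time an integer $m\ge2$, a unit instance with $n\le m^{r+3\kappa}$, and a budget $\alpha$ such that, for*

$$g=m^{r-t-3\kappa}\qquad\text{and}\qquad T=\tfrac12m^{r+3t-5\kappa},$$

*we have $\mathrm{OPT}(\eta)\le\alpha$ if (3) is true, and $\mathrm{OPT}(\eta-g)>\alpha+T$ if (3) is false.*

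This implies Theorem 1(i). If $\lambda+3\mu<4$, choose a rational $\rho$ with

$$\max\{0,(\lambda-1)/3\}<\rho<\min\{1/3,\,1-\mu\}.$$

Take $t=\rho r$ with $r$ a sufficiently large constant. Since $\lambda<1+3\rho$ and $\mu<1-\rho$, we get $n^\lambda\le T$ and $n^\mu\le g$. Monotonicity of $\mathrm{OPT}$ then gives the required gap.

The reduction works as follows. The designer encodes $\mathbf a$ by buying edges, and the adversary encodes $\mathbf f$ by sparing a small set of vertices. An adversary who spreads this set over many assignments leaves a large clique behind. The designer could try to enlarge these cliques by buying other edges. Ignoring factors $m^{O(1)}$, this would have to be done for $(n/g)^2$ different cliques. Each needs $g$ new edges, and each useful edge is hidden among $(n/g)^2$ candidates. The product $n^4/g^3$ matches (1).

### 4.1. Parameters and three tools

Let $m$ be the least power of the constant $m_1$ in Lemma 2 that exceeds $\nu$, the length of $\varphi$, and a sufficiently large constant depending on $r$ and $t$. Then $m$ is a power of two. Logarithms in this section have base two. Put

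$$\Gamma=\mathbb Z_m^{\,r-t},\qquad M=|\Gamma|=m^{r-t},\qquad p=m^3,\qquad d=m^{3t-5\kappa},\qquad n'=m^r-m^{r-3}.$$

*Progression-free sets.* The construction of Behrend (1946) gives, in polynomial time, a set $A_0\subseteq\{0,\dots,m/2-1\}$ of size $m^{1-o(1)}$ with no nontrivial three-term arithmetic progression. Trim its size to a power of two, and let $A=A_0^{\,r-t}\subseteq\Gamma$. Then $|A|\ge M/m$, and

$$u+u'=2u''\ \text{ with }u,u',u''\in A\quad\Longrightarrow\quad u=u'=u''.\tag{4}$$

We use $A$ to build induced matchings, following Ruzsa & Szemerédi (1978). Set $R=p|A|$, so that $m^2M\le R\le m^3M$.

*List decoding.* Identify $\mathbf f\in\{0,1\}^\nu$ with the polynomial over $\mathbb F_p$ that has these coefficients. Its graph consists of $p$ points of $\mathbb F_p^2$. For $\Pi\subseteq\mathbb F_p^2$, let $\mathrm{List}(\Pi)$ be the set of those $\mathbf f$ whose graphs have at least $p/8$ points in $\Pi$.

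Guruswami & Sudan (1999) list, in time polynomial in $p$, all polynomials of degree at most $\nu$ that pass through more than $\sqrt{\nu|\Pi|}$ points of $\Pi$. So $\mathrm{List}(\Pi)$ is computable in time $m^{O(1)}$ whenever $|\Pi|\le4pm$. The use of dispersers and codes to create gaps in the polynomial hierarchy goes back to Umans (1999) and Mossel & Umans (2002).

*Characters.* Let $\Xi=\mathbb F_2^{3t\log m}\times\{1,\dots,m^{r-3t}\}$, and call its $m^r$ elements *cells*. Regard the characters of $\mathbb F_2^{3t\log m}$ as $\pm1$-valued functions on $\Xi$.

**Lemma 2.** *There is a power of two $m_1=m_1(t)$ such that the following holds for every sufficiently large power $m$ of $m_1$. There are a set $\Omega$ of $m^{2t}$ characters and a map $z\mapsto\chi_z$ from $\Gamma$ onto $\Omega$ that takes every value equally often and is computable in time polynomial in $\log m$. For every $\Xi'\subseteq\Xi$ with $|\Xi'|=n'$ and every $J\subseteq\Omega$ with $|J|\le m^{2t-9}$, some $\sigma:\Xi'\to\{\pm1\}$ satisfies*

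$$\sum_{\xi\in\Xi'}\sigma(\xi)\chi(\xi)\le\begin{cases}M-2R,&\chi\in J,\\ M,&\chi\in\Omega\setminus J.\end{cases}$$

**Proof.** See Appendix A. □

### 4.2. The network

The vertex set is partitioned into cliques called *groups*. Each group $Z$ has a *target* $\tau(Z)$, the number of its vertices that the adversary is meant to spare. Set $q_0=m^{r+2}$ and $q=8\ell q_0$, where $\ell$ is the size of a circuit defined below. A *block* is a group of $2q$ vertices that all have the same neighbors outside the group. To *join* two sets means to include all edges between them.

**Core groups.** There are four kinds.

1. The *selectors* $Y^+$ and $Y^-$ are copies of $\mathbb F_p^2\times\Gamma\times\{1,\dots,m^t\}$, each with target $pM$. Vertices $(\pi,y,i)\in Y^+$ and $(\pi',y',i')\in Y^-$ are non-adjacent exactly when $\pi=\pi'$ and $y-y'=2u$ for some $u\in A$.
2. The *ballast* is $Q=\Xi\times\{\pm1\}^{3t}$, with target $2^{3t-1}n'$. The *sign* of $(\xi,s)\in Q$ is $s_1\cdots s_{3t}$.
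3. For $i\le\nu$ and $a\in\{0,1\}$, the *lock* $(i,a)$ consists of two groups of size $m^r$, each with target $m^r/2$. The non-adjacent pairs between them form a $d$-regular bipartite graph.
4. The *offsets* $O_1$ and $O_2$ are blocks with
$$\tau(O_1)=q_0-\tfrac12n'-\tfrac54R,\qquad\tau(O_2)=q_0-\nu m^r-\tfrac3{16}pM .$$

All other pairs of core vertices are adjacent. The core targets sum to at most $3q_0$.

**Tests.** A test declares certain core vertices *active*. There are two kinds.

A *spread test* is a pair $(z,\epsilon)$ with $z\in\Gamma$, $\epsilon\in\{\pm1\}^{3t}$ and $\epsilon_1\cdots\epsilon_{3t}=1$. Split the coordinates of $\mathbb F_2^{3t\log m}$ into $3t$ segments of length $\log m$, and factor $\chi_z=\chi_{z,1}\cdots\chi_{z,3t}$ accordingly. The test activates:

- all of $O_1$;
- the vertices $(\pi,y,i)\in Y^+$ with $y\in z+A$, and those of $Y^-$ with $y\in z-A$;
- the vertices $(\xi,s)\in Q$ with $s_k=\epsilon_k\chi_{z,k}(\xi)$ for all $k$.

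Thus each cell $\xi$ has exactly one active ballast vertex, and its sign is $\chi_z(\xi)$. For uniformly random $\epsilon$, this vertex is uniform among the vertices of the cell with that sign. By (4), a non-adjacent pair of selector vertices is active for exactly one $z$.

A *reading test* consists of an assignment $\mathbf a$, a set $\Pi\subseteq\mathbb F_p^2$ with $|\Pi|\le4pm$, and, for each $\mathbf f\in\mathrm{List}(\Pi)$, an $\mathbf h$ satisfying $\varphi(\mathbf a,\mathbf f,\mathbf h)$. It activates $O_2$, the locks $(i,a_i)$ for $i\le\nu$, and the vertices $(\pi,y,i)\in Y^+$ with $\pi\in\Pi$.

Take a circuit of fan-in two that accepts exactly the encodings of tests. Include gates computing each of the following statements:

- "the test is a spread test", and "the test is a reading test";
- "it is a reading test with $a_i=a$", for each $i$ and $a$;
- "it is a spread test, or $\pi\in\Pi$", for each $\pi$;
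- "it is a reading test, or $y_k\in z_k\pm A_0$", for each coordinate $k$, value $y_k\in\mathbb Z_m$ and sign;
- "it is a spread test with $s_k=\epsilon_k\chi_{z,k}(\xi)$", for each $k$, each $s_k$, and each of the $m$ values of the $k$th segment of $\xi$.

Every core vertex then has a set of gates that are all true exactly when the vertex is active. Count inputs as gates, and pad the circuit so that its number $\ell\ge2$ of gates is a power of two. Its size is at most $C(r,t)\,m^{O(1)}$, where the exponent is absolute. Since $m$ is large, we can fix an absolute $\kappa\ge 10$ with $\ell\le m^{\kappa-1}$.

**Control groups.** We use a consistency graph in the manner of Feige, Goldwasser, Lovász, Safra, & Szegedy (1996). For each gate, consider the assignments to the gate and its inputs that respect its operation and do not make the output gate false. Create a block for each of them, with target

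$$\tau_0=(q-q_0)/\ell\ge7q_0 .$$

Join two control groups if they belong to different gates and their assignments agree. Join a core vertex to a control group unless the assignment makes one of that vertex's gates false.

At most $\ell$ control groups can be pairwise joined, and families of $\ell$ such groups correspond to encodings of tests. The core vertices joined to all groups of such a family are exactly the active ones. Core and control groups together are called *main*. Every main target is a multiple of $|A|$ and lies strictly between $0$ and $q$.

**Auxiliary groups.** The remaining blocks force the adversary to respect the targets. Write $q=2^L|A|$, and note that $L\le m$.

- The *ruler* consists of pairwise joined blocks $Z_1,\dots,Z_{L+1}$. Their targets are $q/2,q/4,\dots,q/2^L,q/2^L$.
- For each $i\le L$, let $(I,I')$ run over both orderings of the sets $\{i\}$ and $\{i+1,\dots,L+1\}$. Add a *comparator*, which is a path of four consecutively joined blocks $P_1,P_2,P_3,P_4$. Blocks $P_1,P_3$ have target $q-q/2^i$, and blocks $P_2,P_4$ have target $q/2^i$. Join $P_1$ to $Z_j$ for $j\in I$, and join $P_4$ to $Z_j$ for $j\notin I'$.
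- Each main group $Z$ has a *partner* block $Z'$ with target $q-\tau(Z)$. Join $Z'$ to $Z$, and to the blocks among $Z_1,\dots,Z_L$ whose targets form the binary expansion of $\tau(Z)$.

There are no other edges. There are at most $m^\kappa$ groups, and $n\le m^{r+3\kappa}$.

Call two groups *linked* if some edge runs between them. The construction has the following property:

$$\text{pairwise linked groups, at least one of them auxiliary, have total target at most }q.\tag{5}$$

Indeed, such a family lies within one of the following, each of total target $q$: the ruler; two consecutive comparator blocks; a partner and its main group; or one of $P_1$, $P_4$, $Z'$ together with the ruler blocks joined to it.

The ruler, the sets $P_1\cup P_2$ and $P_3\cup P_4$, and the sets $Z\cup Z'$ are called *frames*. They partition $V$ into cliques, each of total target $q$. Let $F$ be their number, and set

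$$\eta=q+g,\qquad\beta=n-Fq+g+1,\qquad\alpha=\nu m^rd .$$

An attack within budget is thus the complement of a set $S$ with $|S|\ge Fq-g$. Note that $T=m^rd/2$.

**Lemma 3.** *Suppose that $|S|\ge Fq-g$ and that $G[S]$ has no clique of size greater than $q+g$. Then*

$$\sum_{Z\text{ main}}\max\{0,\ \tau(Z)-|S\cap Z|\}\le M .$$

**Proof.** Put $\delta=Fg$ and $x_j=|S\cap Z_j|$. Every clique contains at most $q+g\le q+\delta$ vertices of $S$. As the frames partition $V$, each frame contains at least $q-\delta$.

For a comparator, add the upper bounds for the three cliques

$$P_1\cup\bigcup_{j\in I}Z_j,\qquad P_2\cup P_3,\qquad P_4\cup\bigcup_{j\notin I'}Z_j .$$

Subtract the lower bounds for its two frames and for the ruler. This gives $\sum_{j\in I}x_j-\sum_{j\in I'}x_j\le6\delta$. Hence $x_i$ and $\sum_{j>i}x_j$ differ by at most $6\delta$, so each is within $3\delta$ of $\frac12\sum_{j\ge i}x_j$. By induction on $i$, each is within $6\delta$ of $q/2^i$.

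Now let $Z$ be main. The ruler blocks joined to $Z'$ contain at least $\tau(Z)-6L\delta$ vertices of $S$. Therefore $|S\cap Z'|\le q-\tau(Z)+(6L+1)\delta$, and the frame $Z\cup Z'$ gives $|S\cap Z|\ge\tau(Z)-8L\delta$. The total shortfall is at most $8m^{2\kappa+1}g\le M$. □

### 4.3. True formulas give inexpensive designs

Suppose that $\mathbf a$ witnesses (3). Build all missing edges in the locks $(i,a_i)$, at cost $\alpha$. Assume for a contradiction that some $S$ with $|S|\ge Fq-g$ contains no clique of $\hat G$ larger than $q+g$.

By Lemma 3, we can add at most $M$ vertices to $S$, and discard others, to obtain a set $S'$ with exactly $\tau(Z)$ vertices in every main group $Z$. Its cliques have size at most $q+2M$. The control groups of any test contribute $q-q_0$ vertices. Hence

$$\text{for every test, the active vertices of }S'\text{ contain no clique larger than }q_0+2M.\tag{6}$$

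Call $\pi\in\mathbb F_p^2$ *heavy* if at least $M/(4m)$ vertices of $S'\cap Y^+$ have first coordinate $\pi$. The set $\Pi$ of heavy points has size at most $4pm$.

*Case 1: more than $pM/4$ vertices of $S'\cap Y^+$ have a heavy first coordinate.* Since $\mathbf a$ witnesses (3), the pair $(\mathbf a,\Pi)$ extends to a reading test. Its active vertices in $S'$ form a clique of $\hat G$, of size greater than

$$\tau(O_2)+\nu m^r+pM/4=q_0+pM/16 .$$

This contradicts (6).

*Case 2: at most $pM/4$ do.* Choose a uniformly random spread test. Each selector vertex is active with probability $|A|/M$. So $S'$ has $2R$ active selector vertices in expectation. Discard those in $Y^+$ with a heavy first coordinate, which number at most $R/4$ in expectation.

There are at most $\frac M{4m}\cdot pM$ non-adjacent selector pairs in $S'$ whose first coordinate is not heavy. Each is active with probability $1/M$. Discarding one endpoint of each active pair thus loses at most $pM/(4m)\le R/4$ vertices in expectation. What remains is a clique of expected size at least $3R/2$.

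Let $\bar\chi$ be the average of the characters in $\Omega$. A ballast vertex in cell $\xi$ is active with probability $2^{-3t}(1\pm\bar\chi(\xi))$, according to its sign. Orthogonality and Cauchy–Schwarz give $\sum_\xi|\bar\chi(\xi)|\le m^r|\Omega|^{-1/2}=M$. So $S'$ has at least $n'/2-M$ active ballast vertices in expectation.

Adding $S'\cap O_1$, some spread test has an active clique of size at least

$$\tau(O_1)+\tfrac12n'-M+\tfrac32R=q_0+\tfrac14R-M>q_0+2M .$$

This again contradicts (6). Therefore $\mathrm{OPT}(\eta)\le\alpha$.

### 4.4. False formulas defeat every inexpensive design

Suppose that (3) is false, and let $|\hat E|\le\alpha+T=(\nu+\frac12)m^rd\le m^{r+1}d$. We find a set $S$ with $|S|\ge Fq-g$ that contains no clique of $\hat G$ larger than $q=\eta-g$.

Call a lock *open* if fewer than $m^rd/(4m)$ of its $m^rd$ missing edges remain unbuilt, and *closed* otherwise. Opening $\nu+1$ locks costs more than $(\nu+\frac34)m^rd$. So at most one assignment has all of its locks open. Let $\mathbf a^*$ be this assignment, or an arbitrary one if there is none. Choose $\mathbf f^*$ such that $\varphi(\mathbf a^*,\mathbf f^*,\mathbf h)$ is false for every $\mathbf h$.

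Call a vertex *rich* if it meets at least $m^{r-\kappa-1}$ edges of $\hat E$. The number of rich vertices is at most

$$2m^{3t-4\kappa+2}\le\min\{m^{r-3},\ g\,m^{t-1}\}.\tag{7}$$

**Choosing the surviving set.** We choose $S$ group by group, avoiding all rich vertices.

*Blocks.* In each block $Z$, choose a uniformly random set of $\tau(Z)$ non-rich vertices. At least $q$ such vertices are available.

*Locks.* Choose $m^r/2$ non-rich vertices in each group. In a closed lock, the unbuilt pairs form a bipartite graph of maximum degree at most $d$. By König's edge-coloring theorem, they contain a matching of size $m^{r-1}/4$. By (7), at least $m^{r-1}/8$ of its pairs avoid rich vertices. Include exactly that many such pairs in the choice.

*Selectors.* For each $\pi$ on the graph of $\mathbf f^*$ and each $y\in\Gamma$, choose one vertex $(\pi,y,i)$ in $Y^+$ and one in $Y^-$, uniformly and independently. Let $Y^*$ be the resulting set, and put its non-rich vertices into $S$. By (7) and Markov's inequality, with probability at least $3/4$ the set $Y^*$ has at most $g$ rich vertices.

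For each $z$, the vertices of $Y^*$ active in a spread test $(z,\epsilon)$ split into $R$ pairs that are non-adjacent in $G$. These are the pairs with coordinates $(\pi,z+u)$ and $(\pi,z-u)$, for $u\in A$. Call $z$ *bad* if more than $M$ of its pairs lie in $\hat E$. A given edge of $\hat E$ is such a pair with probability at most $m^{-2t}$, and for at most one $z$. So, with probability at least $3/4$, the number of bad $z$ is at most

$$4|\hat E|\,m^{-2t}/M\le4m^{2t-5\kappa+1}\le m^{2t-9}.$$

We also require, for every non-rich vertex $v$ and every group $Z$, that

$$v\text{ has fewer than }\tau(Z)/(2m^\kappa)\ \hat E\text{-neighbors in }S\cap Z.\tag{8}$$

For the ballast and the locks this holds for any choice, because their targets are at least $m^r/2$. For a block or a selector, the number in question has expectation at most $\tau(Z)m^{-\kappa-1}$. The threshold in (8) is at least six times this expectation, and it is at least $|A|/(2m^\kappa)\ge m$. The Chernoff bound, which also holds for sampling without replacement (Hoeffding, 1963), bounds each failure probability by $2^{-m}$. A union bound over at most $nm^\kappa$ pairs $(v,Z)$ shows that (8) fails with probability less than $1/4$. Fix an outcome with all three properties.

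*Ballast.* By (7), there is a set $\Xi'$ of $n'$ cells that contain no rich vertex. Apply Lemma 2 with $J=\{\chi_z:z\text{ bad}\}$. In each cell $\xi\in\Xi'$, put into $S$ all vertices of sign $\sigma(\xi)$. This selects exactly $\tau(Q)$ vertices. The number of them that are active in a spread test $(z,\epsilon)$ is

$$\sum_{\xi\in\Xi'}\frac{1+\sigma(\xi)\chi_z(\xi)}2\le\begin{cases}n'/2+M-R,&z\text{ bad},\\ n'/2+M,&\text{otherwise}.\end{cases}\tag{9}$$

We now have $|S\cap Z|\le\tau(Z)$ for every group, and $|S|\ge Fq-g$.

**A large clique must come from a test.** Suppose that $K\subseteq S$ is a clique of $\hat G$ with $|K|>q$. Call a group $Z$ *large* if $|K\cap Z|\ge\tau(Z)/(2m^\kappa)$. By (8), every vertex of $K$ outside a large group has a $G$-neighbor in that group. Hence a large group is linked to every other group that meets $K$.

Among the groups that meet $K$ and are not large, let $Z^*$ have the greatest target $\tau^*$. If there is no such group, put $\tau^*=0$. Then

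$$|K|\le\sum_{Z\text{ large}}\tau(Z)+\tau^*/2 .$$

The large groups and $Z^*$ are pairwise linked. By (5), none of them is auxiliary, and so $\tau^*\le\tau_0$. If fewer than $\ell$ control groups were large, we would have

$$|K|\le(\ell-1)\tau_0+3q_0+\tau_0/2<q .$$

Thus $\ell$ control groups are large, and they describe a test. Every other vertex of $K$ is joined in $G$ to all of them. This excludes the other control groups. It also excludes the auxiliary groups, each of which is linked to at most one main group. Consequently, $K$ contains more than $q-\ell\tau_0=q_0$ active core vertices.

**No test has enough active vertices.** Consider a spread test $(z,\epsilon)$. The clique $K$ contains both ends of a selector pair only if that pair is in $\hat E$. So $K$ has at most $R+M$ selector vertices if $z$ is not bad, and at most $2R$ in any case. By (9), its number of core vertices is at most

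$$\tau(O_1)+\tfrac12n'+R+2M=q_0-\tfrac14R+2M<q_0 .$$

Consider a reading test with data $\mathbf a$ and $\Pi$. If some lock $(i,a_i)$ is closed, then $K$ misses at least $m^{r-1}/8$ of that lock's vertices in $S$. Since $pM=m^{r-t+3}$, the number of core vertices of $K$ is then at most

$$\tau(O_2)+\nu m^r-m^{r-1}/8+pM<q_0 .$$

Otherwise $\mathbf a=\mathbf a^*$. Then $\mathbf f^*\notin\mathrm{List}(\Pi)$, because the test supplies a satisfying $\mathbf h$ for every member of the list. So fewer than $pM/8$ selector vertices of $S$ are active, and the number of core vertices of $K$ is at most

$$\tau(O_2)+\nu m^r+pM/8<q_0 .$$

Every case is contradictory. Hence $\mathrm{OPT}(\eta-g)>\alpha+T$, which completes the proofs of Proposition 4 and Theorem 1. □

**Corollary 1.** *Let $0\le\lambda<2$, $0\le\mu<1$ and $\lambda+3\mu<4$. Unless $\mathrm{NP}=\Sigma_3^p$, no polynomial-time algorithm converts every unit instance into a mixed-integer linear minimization problem whose optimal value lies between $\mathrm{OPT}(\eta-n^\mu)$ and $\mathrm{OPT}(\eta)+n^\lambda$.*

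**Proof.** Deciding whether that value is at most $\alpha+n^\lambda$ is in NP. The answer distinguishes the two cases of $\mathrm{GAP}(\lambda,\mu)$. □

## 5. Conclusion

When every missing edge can be built, the complexity of clique-blocker-resilient design with cost tolerance $T=n^\lambda$ and weight tolerance $g=n^\mu$ depends on whether $Tg^3$ is above or below $n^4$. Above this line, a few cliques and a linear program certify a near-optimal design, and a compact single-level model finds one. Below it, the problem retains the full difficulty of three levels, even with unit data.

The results are asymptotic. The constant in (1) is large, and we have not tested model (2) computationally. Theorem 1 does not classify the line $\lambda+3\mu=4$ itself, although the NP certificate needs only one further logarithmic factor of tolerance there. The upper bound relies on the freedom to build any edge, so restricted candidate sets remain to be studied. It would also be interesting to find the corresponding thresholds for quasi-cliques and for edge blockers.

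## Appendix A. Proof of Lemma 2

Norms of functions are taken with respect to the uniform probability measure, and $|y|$ denotes the Euclidean norm of a coefficient vector.

We use the following case of a theorem of Bourgain (1989). There is an absolute constant $K\ge2$ such that, among any $k$ mutually orthogonal functions bounded by one, some set of at least $k^{2/3}$ functions $\chi$ satisfies $\|\sum y_\chi\chi\|_3\le K|y|$ for all $y$. We turn this into an explicit construction by taking tensor powers, an idea used for $\ell_1$ embeddings by Indyk & Szarek (2010).

Let $m_1\ge K^{3t}$ be a power of two. Choose such a set $\Omega_0$ of $m_1^2$ characters of $\mathbb F_2^{3\log m_1}$. This is a fixed finite object. For $m=m_1^j$, let $\Omega$ be its $tj$-fold tensor power, so that $|\Omega|=m^{2t}$. Define $\chi_z$ by reading the first $2t\log m$ bits of $z$ as $tj$ indices into $\Omega_0$. This is possible because $r-t\ge2t$.

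The constants multiply under tensor products. Indeed, suppose that two sets have constants $K'$ and $K''$, and write $f(x,x')=\sum_{\chi}f_\chi(x)\chi(x')$ with $\chi$ in the second set. Then

$$\|f\|_3^2\le K''^2\Big\|\sum_\chi f_\chi^2\Big\|_{3/2}\le K''^2\sum_\chi\|f_\chi\|_3^2\le(K'K'')^2|y|^2 .$$

Thus $f=\sum_{\chi\in\Omega}y_\chi\chi$ satisfies $\|f\|_3^3\le K^{3tj}|y|^3\le m|y|^3$. Since $\|f\|_2=|y|$, Cauchy–Schwarz gives

$$\|f\|_1\ge\|f\|_2^4/\|f\|_3^3\ge|y|/m .$$

The set $\Xi\setminus\Xi'$ has measure $m^{-3}$, so it contributes at most $m^{-3/2}|y|$ to $\|f\|_1$. For $m\ge16$ we obtain

$$\sum_{\xi\in\Xi'}|f(\xi)|\ge\tfrac12m^{r-1}|y|\ge2R\sqrt{|J|}\,|y|\ge2R\Big|\sum_{\chi\in J}y_\chi\Big|,$$

where we used $R\sqrt{|J|}\le m^{r-3/2}$.

Hence $f\mapsto-2R\sum_{\chi\in J}y_\chi$ is a well-defined linear functional of norm at most one on a subspace of $\ell_1(\Xi')$. By the Hahn–Banach theorem, there is $\psi:\Xi'\to[-1,1]$ such that $\sum_{\xi\in\Xi'}\psi(\xi)\chi(\xi)$ equals $-2R$ for $\chi\in J$ and $0$ for $\chi\in\Omega\setminus J$.

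Choose independent signs $\sigma(\xi)$ with means $\psi(\xi)$. By Hoeffding's inequality, each of the $m^{2t}$ sums exceeds its mean by more than $M$ with probability at most $\exp(-M^2/(2m^r))\le\exp(-m^t/2)$. For large $m$, some choice of signs satisfies all the required inequalities. □

## References

Agmon, S. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics, 6*, 382–392.

Alon, N., Shapira, A., & Sudakov, B. (2009). Additive approximation for edge-deletion problems. *Annals of Mathematics, 170*, 371–411.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences, 32*, 331–332.

Blais, E., & Seth, C. (2023). Testing graph properties with the container method. In *Proceedings of FOCS 2023*. arXiv:2308.03289.

Boggio Tomasaz, A., Carvalho, M., Cordone, R., & Hosteins, P. (2024). On the completeness of several fortification-interdiction games in the Polynomial Hierarchy. arXiv:2406.01756.

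Bourgain, J. (1989). Bounded orthogonal systems and the Λ(p)-set problem. *Acta Mathematica, 162*, 227–245.

Dellamonica, D., Kalyanasundaram, S., Martin, D., Rödl, V., & Shapira, A. (2012). A deterministic algorithm for the Frieze–Kannan regularity lemma. *SIAM Journal on Discrete Mathematics, 26*, 15–29.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., & Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM, 43*, 268–292.

Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica, 19*, 175–220.

Furini, F., Ljubić, I., Martin, S., & San Segundo, P. (2019). The maximum clique interdiction problem. *European Journal of Operational Research, 277*, 112–127.

Grüne, C., Johannes, B., Orlin, J. B., & Wulf, L. (2026). Completeness in the Polynomial Hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

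Grüne, C., & Wulf, L. (2023). Completeness in the Polynomial Hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540.

Grüne, C., & Wulf, L. (2025). The complexity of blocking all solutions. arXiv:2502.05348.

Guruswami, V., & Sudan, M. (1999). Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory, 45*, 1757–1767.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Indyk, P., & Szarek, S. (2010). Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction. arXiv:1001.0041.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics, 41*, 167–172.

Mahdavi Pajouh, F., Boginski, V., & Pasiliao, E. L. (2014). Minimum vertex blocker clique problem. *Networks, 64*, 48–64.

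Mossel, E., & Umans, C. (2002). On the complexity of approximating the VC dimension. *Journal of Computer and System Sciences, 65*, 660–671.

Nabli, A., Carvalho, M., & Hosteins, P. (2020). Complexity of the multilevel critical node problem. arXiv:2007.02370.

Rutenburg, V. (1994). Propositional truth maintenance systems: Classification and complexity analysis. *Annals of Mathematics and Artificial Intelligence, 10*, 207–231.

Ruzsa, I. Z., & Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai, 18*, 939–945.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS 1999* (pp. 465–474).

Zhong, H., Mahdavi Pajouh, F., & Prokopyev, O. A. (2023). On designing networks resilient to clique blockers. *European Journal of Operational Research, 307*, 20–32.
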